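\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rank}{\operatorname{rank}}

\title{The circle packing problem: how many rounds of convexification are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khajavirad proved that several standard convex relaxations for packing $n$ equal circles in a square are very weak. We determine how much is gained by repeating the convexification, with exact convex hulls and with cuts stored in the original variables. For large $n$, consider refuting a target value that exceeds the optimum by any fixed factor. If each cut is derived from at most $k$ non-overlapping constraints, then $\Theta(1+n^2/k)$ rounds are necessary and sufficient. Ordering the $x$ coordinates changes this to $\Theta(1+(n/k)^{3/2})$. The lifted convex hull, which dominates the first-level RLT, Boolean quadric and semidefinite relaxations, takes $\Theta(n)$ rounds in both cases. Combining the two kinds of convexification gains only a constant factor over the better one, and the usual symmetry-breaking variable bounds change none of these orders.
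\end{abstract}

\section{Introduction}

Packing $n$ equal circles of largest radius in a square amounts to spreading $n$ points $p_i=(x_i,y_i)$, $i\in[n]:=\{1,\dots,n\}$, over the unit square so that the closest two are as far apart as possible:
\begin{align}
\max\quad&\gamma\tag{CP}\label{CP}\\
{\rm s.t.}\quad&|p_i-p_j|^2\ge\gamma,\quad 1\le i<j\le n,\label{rows}\\
&p\in[0,1]^{2n}.\nonumber
\end{align}
Here $|\cdot|$ is the Euclidean norm. We call the non-overlapping constraints~\eqref{rows} the \emph{rows} of the problem and denote its optimal value by $\gamma_n$. Put $\theta:=2/\sqrt3$. Oler's inequality~\cite{Oler} states that a compact convex planar set of area $A$ and perimeter $P$ contains at most $\theta A+P/2+1$ points at mutual distances at least one. Together with the hexagonal lattice, it gives $\gamma_n=(\theta+o(1))/n$.

The values of the standard relaxations of Problem~\eqref{CP} do not even tend to zero. Anstreicher~\cite{Ans} conjectured formulas for the relaxations based on the reformulation-linearization technique (RLT) and on semidefinite programming (SDP), with and without symmetry-breaking constraints. Khajavirad~\cite{Kha} proved these formulas and solved stronger relaxations built from facets of the Boolean quadric polytope. All the values she determines are at least $1/6$. For computational studies, see~\cite{CHL,HL}.

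These results concern a single convexification. A solver can convexify again over the relaxation it has just obtained, for instance by tightening variable bounds or adding intersection cuts~\cite{Bal,MS,TL}. Balas, Tama and Tind~\cite{BTT} studied when one pass through a list of reverse convex constraints yields the convex hull. Kojima and Tun\c{c}el~\cite{KTu} and Bienstock, Chen and Mu\~noz~\cite{BCM} proved that suitable iterations converge to the convex hull, and Kojima and Takeda~\cite{KTa} gave general upper bounds on the number of iterations. Thus the gaps found in~\cite{Kha} can be closed by repetition, and the question is how long this takes. We know of no earlier lower bound for Problem~\eqref{CP} that goes beyond the first round.

In this paper, we answer the question up to constant factors for the four initial polytopes used in~\cite{Kha}: the box, the box with tighter variable bounds, the box with order constraints, and the box with both. We fix a target $\gamma$ and count the rounds after which the relaxation becomes empty. In Section~\ref{sec:rows}, a round adds every cut that follows from the current relaxation and at most $k$ rows. In Section~\ref{sec:lift}, a round linearizes all rows, takes the exact convex hull in the lifted space, and projects back. For $\gamma=C\gamma_n$, with $C>1$ fixed and $n$ large, the numbers of rounds are as follows, uniformly in $k$.
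\begin{center}
\begin{tabular}{lcc}
\toprule
&without order constraints&with order constraints\\
\midrule
single-row closure&$\Theta(n^2)$&$\Theta(n^{3/2})$\\
$k$-row closure&$\Theta(1+n^2/k)$&$\Theta(1+(n/k)^{3/2})$\\
lifted closure&$\Theta(n)$&$\Theta(n)$\\
$k$-row and lifted together&$\Theta(1+\min\{n,n^2/k\})$&$\Theta(1+\min\{n,(n/k)^{3/2}\})$\\
\bottomrule
\end{tabular}
\end{center}
Propositions~\ref{prop:rows} and~\ref{prop:lift} cover all targets from $C\gamma_n$ up to a small constant. For the lifted closure they also give the exact leading constant when $\gamma\to0$ and $n\gamma\to\infty$.

Our proofs borrow three ideas. Bounding a rank by exhibiting points that survive each round is standard in integer programming~\cite{CCH,LS}. Our surviving points move as in chip-firing games~\cite{ALS}, and the exponent $d+2$ that we meet in dimension $d$ also governs the mass-moving problems of~\cite{FPR,PPT}. Measuring progress by a squared Euclidean norm goes back to~\cite{KTu}.

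\section{Single-row and $k$-row closures}\label{sec:rows}

\paragraph{The basic approach.}
Fix $\gamma>0$. For $Q\subseteq\R^{2n}$ and an integer $k\ge1$, the \emph{$k$-row closure} of $Q$ is
\[
\cS_k(Q):=\bigcap_{|E|\le k}\conv\big\{p\in Q:\ |p_i-p_j|^2\ge\gamma\ \text{ for all } ij\in E\big\},
\]
where $E$ ranges over the edge sets of graphs on $[n]$. This operator is monotone and removes no point that satisfies all rows. If $Q$ is convex, then $\cS_k(Q)\subseteq Q$.

A \emph{decomposition of $p$ in $Q$} is a random vector $p'$ with finitely many outcomes, all in $Q$, such that $\E p'=p$. Thus $p\in\cS_k(Q)$ if and only if, for every $E$ with $|E|\le k$, some decomposition of $p$ in $Q$ satisfies the rows in $E$ in every outcome.

Given an initial polytope $Q_0$ and an operator $\cT$, let $\rank(\cT)$ be the least $t$ with $\cT^t(Q_0)=\emptyset$, or $\infty$ if there is none.

\begin{remark}\label{rem:alg}
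Lower bounds on the rank also apply when $\gamma$ is kept as a variable. Suppose that an algorithm starts from $Q_0\times[0,2]$. In each round it adds any number of linear inequalities in $(p,\gamma)$, each valid for the points of the current relaxation that satisfy some $k$ rows. By induction, after $t$ rounds the slice of its relaxation at any $\gamma\in(0,2]$ contains $\cS_k^t(Q_0)$. The case $k=1$ includes concave envelopes, intersection cuts and disjunctive cuts derived from one row, as well as bound tightening.
\end{remark}

\paragraph{Tighter variable bounds and order constraints.}
Let $n_x=\lceil n/2\rceil$ and $n_y=\lceil n/4\rceil$. The variable bounds of~\cite{Ans,Kha} are
\begin{equation}\label{bnd}
x_i\le\tfrac12,\quad i\in[n_x],\qquad y_i\le\tfrac12,\quad i\in[n_y].
\end{equation}
Throughout, $Q_0$ is one of the following four polytopes. To each we attach parameters $\sigma$, $d$ and $N$.
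\begin{center}
\begin{tabular}{lccc}
\toprule
constraints added to $[0,1]^{2n}$&$\sigma$&$d$&$N$\\
\midrule
none&$1$&$2$&$n$\\
\eqref{bnd}&$1/2$&$2$&$n_y$\\
$x_1\le\dots\le x_n$&$1$&$1$&$n$\\
\eqref{bnd}, and $x_i\le x_{i+1}$ for $i\in[n-1]\setminus\{n_y\}$&$1/2$&$1$&$n_y$\\
\bottomrule
\end{tabular}
\end{center}
By symmetry, each contains an optimal packing, so an empty closure certifies $\gamma_n<\gamma$. Besides convexity, we use only two properties of $Q_0$:
\begin{itemize}
\item[(P1)] $Q_0\supseteq H^n$, where $H=[0,\sigma]^2$ if $d=2$, and $H=\{0\}\times[0,\sigma]$ if $d=1$.
\item[(P2)] $N\ge\sigma^2n$, and every $p\in Q_0$ has $p_1,\dots,p_N\in[0,\sigma]^2$. If $d=1$, then also $x_1\le\dots\le x_N$.
\end{itemize}
When using (P1), we identify $H$ with a cube in $\R^d$ centered at the origin.

\paragraph{Surviving points.}
To bound the rank from below, we keep the points on a lattice near the center of $H$ and separate them by moving pairs in opposite directions. A point that gets too far from the center is given a permanent position of its own.

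Let $\rho$ be a positive integer and let $e$ be the last unit vector of $\R^d$. A \emph{state} is a vector $z\in(\R^d)^n$ in which every index $i$ is of one of two types:
\begin{itemize}
\item \emph{active}: $z_i\in\Z^d$ and $\|z_i\|_\infty\le\rho$;
\item \emph{parked}: $z_i\in\Z^d+e/2$, $\|z_i\|_\infty\le3\rho$, and $z_i\ne z_j$ for all $j\ne i$.
\end{itemize}
The \emph{energy} of a state is the sum of $|z_i|^2$ over the active indices, plus $\rho^2$ for each parked index. Let $Z(u)$ be the set of states of energy at most $u$.

\begin{lemma}\label{lem:lattice}
Let $d\in\{1,2\}$, $\lambda=(10\sqrt k)^{1/d}$ and $\Delta=3\lambda^{d+2}$. Suppose that $u\ge0$ and $u+\Delta\le\rho^{d+2}$. For every $z\in Z(u)$ and every edge set $E$ with $|E|\le k$, there is a decomposition $z'$ of $z$ in $Z(u+\Delta)$ such that, in every outcome, $z_i'\ne z_j'$ for all $ij\in E$.
\end{lemma}

\begin{proof}
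Write $\kappa=\sqrt k$, and note that $\lambda\le\rho$. We obtain $z'$ by finitely many random steps, each of which preserves the conditional mean.

A \emph{move} takes two active indices $i\ne j$ and a vector $v\in\Z^d$ with $\|v\|_\infty\le\lambda$. It replaces $(z_i,z_j)$ by $(z_i+v,z_j-v)$ or by $(z_i-v,z_j+v)$, with equal probabilities. In both outcomes, $|z_i|^2+|z_j|^2$ increases by at most
\[
2|v|^2+2|v|\,|z_i-z_j|,
\]
which we call the \emph{cost} of the move. We will show that the total cost never exceeds $\Delta$.

Immediately after a move, we park in turn each of its two indices whose position has left $[-\rho,\rho]^d$. To park $i$, choose $v'\in\Z^d+e/2$ with $\|v'\|_\infty\le\rho$ such that neither $z_i+v'$ nor $z_i-v'$ is occupied, and send $i$ to these positions with equal probabilities. Both lie in $[-3\rho,3\rho]^d$. Let an index that is waiting to be parked contribute $|z_i|^2>\rho^2$ to the energy. Then parking lowers the energy, so the energy stays at most $u+\Delta\le\rho^{d+2}$ as long as the total cost is at most $\Delta$. Hence fewer than $\rho^d$ indices are already parked when we park $i$. They exclude fewer than $2\rho^d$ of the $2\rho(2\rho+1)^{d-1}$ candidates for $v'$, so parking is possible.

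In choosing $v$, we will require a moving index to \emph{avoid} certain other indices, that is, to land at a different position in both outcomes. Each such requirement forbids at most two vectors $v$. This also holds when the index to be avoided is the other index of the move. If at most $f\le10\kappa$ vectors are forbidden, then $\{0,\dots,\lfloor f^{1/d}\rfloor\}^d$ contains an allowed vector, and we choose one. It satisfies
\begin{equation}\label{choice}
\|v\|_\infty\le\lambda,\qquad |v|^2\le d f^{2/d}\le d\lambda^2\frac{f}{10\kappa},
\end{equation}
where the last inequality uses $d\le2$.

Call $ij\in E$ a \emph{conflict} if $z_i=z_j$. Indices that share a position are active, and parking never makes two indices share a position. Call an index \emph{heavy} if its degree in $E$ exceeds $\kappa$, and \emph{light} otherwise. There are fewer than $2\kappa$ heavy indices. We remove the conflicts in three stages.

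\medskip\noindent\textbf{Stage 1.}
While two heavy indices share a position, move them so that they avoid each other and all other heavy indices. At most $8\kappa$ vectors are forbidden. No index moves twice in this stage, so there are at most $\kappa$ moves. Their total cost is at most $2d\kappa\lambda^2$.

\medskip\noindent\textbf{Stage 2.}
While two light indices $i,j$ share a position and each belongs to some conflict, move them so that each avoids all its neighbors in $E$. At most $f=2(\deg i+\deg j)\le4\kappa$ vectors are forbidden. The move creates no conflict and leaves $i$ and $j$ in none. Hence no index moves twice in this stage, and the numbers $f$ sum to at most $4k$. By~\eqref{choice}, the total cost is at most $2d\lambda^2\cdot4k/(10\kappa)\le d\kappa\lambda^2$.

\medskip\noindent\textbf{Stage 3.}
Every remaining conflict joins a heavy index to a light one. No heavy index is in two conflicts, since otherwise Stage~2 would not have ended. So fewer than $2\kappa$ conflicts remain. While there is a conflict $ij$, with $i$ heavy and $j$ light, proceed as follows.
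\begin{itemize}
\item If some active light index $j'\ne j$ has $\|z_{j'}-z_j\|_\infty\le\lambda$, move $j$ and $j'$ so that each avoids all its neighbors. At most $4\kappa$ vectors are forbidden.
\item Otherwise, move $i$ and $j$ so that they avoid each other and all other heavy indices. At most $8\kappa$ vectors are forbidden. No other active light index is within reach, so $i$ and $j$ avoid all their neighbors.
\end{itemize}
In both cases the conflict disappears, none is created, and the cost is at most $4d\lambda^2$. The total cost of this stage is at most $8d\kappa\lambda^2$.

\medskip
Altogether, the cost is at most $11d\kappa\lambda^2\le22\kappa\lambda^2\le\Delta$ along every branch of the process.
\end{proof}

\paragraph{Measuring progress.}
All our upper bounds rest on the next lemma. In the rest of this section, $\cT$ is any operator with $\cT(Q)\subseteq\conv(Q)$ for all $Q$.

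\begin{lemma}\label{lem:potential}
Let $\Phi:Q_0\to\R$ be bounded above by $U$, and let $\ell\le U$ and $g>0$. Suppose that, for every $Q\subseteq Q_0$, each $p\in\cT(Q)$ with $\Phi(p)\ge\ell$ has a decomposition $p'$ in $Q$ with $\E\Phi(p')\ge\Phi(p)+g$. Then $\Phi<\ell$ on $\cT^t(Q_0)$ for every $t>(U-\ell)/g$.
\end{lemma}

\begin{proof}
If $p\in\cT^t(Q_0)$ and $\Phi(p)\ge\ell$, then some outcome of its decomposition is a point of $\cT^{t-1}(Q_0)$ with $\Phi\ge\ell+g$. Repeating this step gives a point of $Q_0$ with $\Phi\ge\ell+tg>U$, a contradiction.
\end{proof}

We apply this lemma to a block of indices that is only slightly too large to be packed. Fix $\varepsilon>0$ and suppose that $\gamma\ge(1+\varepsilon)\theta/n$. Measure lengths in units of $\sqrt\gamma$, so that the rows read $|p_i-p_j|\ge1$. By (P2), the first $N$ points lie in $[0,L]^2$, where $L:=\sigma/\sqrt\gamma$, and $N\ge(1+\varepsilon)\theta L^2$.

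Choose $\eta\in(0,1]$ such that $\mu:=1+\eta$ satisfies $\mu^7\le1+\varepsilon$, and put $w:=3/\eta$. Assume that $\gamma$ is small enough that $L\ge2w/\eta$. By Oler's inequality, an $a\times b$ rectangle contains at most $\omega(a,b):=\theta ab+a+b+1$ points at mutual distances at least one. We have
\begin{equation}\label{oler}
\omega(a,b)\le\mu\theta ab\qquad\text{for } a,b\ge w.
\end{equation}
Put $W:=L$ if $d=2$ and $W:=w$ if $d=1$, and let $m:=\lceil\mu^5\theta WL\rceil\le\mu^6\theta WL$.
\begin{itemize}
\item If $d=2$, there is one block, $I=[m]\subseteq[N]$. Put $q_i:=p_i$ and $D(p):=L$.
\item If $d=1$, take $\lfloor N/m\rfloor$ disjoint blocks of $m$ consecutive indices in $[N]$. There are at least $L/w$ of them, because $N/m\ge\mu L/w\ge L/w+1$. For a block $I$, put $q_i:=p_i-(x_{\min I},0)$ and $D(p):=x_{\max I}-x_{\min I}$.
\end{itemize}
In both cases $q_i$ and $D$ are affine in $p$, and on $Q_0$ we have $q_i\in[0,D(p)]\times[0,L]\subseteq[0,L]^2$ for $i\in I$. Every $p\in Q_0$ has a block with $D(p)\le W$, since for $d=1$ the values $D(p)$ of the blocks sum to at most $L$. For a block $I$ and a decomposition $p'$ of $p$, write
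\[
V:=\sum_{i\in I}\E|q_i'-q_i|^2 .
\]

\begin{lemma}\label{lem:blocks}
Under the assumptions above, the following hold.
\begin{itemize}
\item[(i)] Let $g>0$. Suppose that, for every block and every $Q\subseteq Q_0$, each $p\in\cT(Q)$ with $D(p)\le\mu W$ has a decomposition in $Q$ with $V\ge g$. Then $\rank(\cT)\le1+4mL^2/(\eta g)$.
\item[(ii)] If $p\in Q_0$ and $D(p)\le\mu W$, then the block contains at least $\eta WL/2$ disjoint pairs $ij$ with $|p_i-p_j|<1/\mu$. In any decomposition of $p$, each such pair with $\E|p_i'-p_j'|^2\ge1$ contributes at least $\eta/4$ to $V$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Part $(i)$.} For each block, put $U=2mL^2$, $\ell=-U/\eta$ and
\[
\Phi(p)=\sum_{i\in I}|q_i|^2-\frac{U}{\eta W}D(p)\le U .
\]
If $\Phi(p)\ge\ell$, then $D(p)\le\mu W$. Since $q_i$ and $D$ are affine, $\E\Phi(p')-\Phi(p)=V$. By Lemma~\ref{lem:potential}, for $t>2U/(\eta g)$ we have $\Phi<\ell$ on $\cT^t(Q_0)$ for every block. But every $p\in Q_0$ has a block with $D(p)\le W$, and for this block $\Phi(p)\ge\ell$. Hence $\cT^t(Q_0)=\emptyset$.

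\medskip\noindent\textbf{Part $(ii)$.} Take a maximal family of disjoint pairs at distance less than $1/\mu$. After scaling by $\mu$, the remaining points are at mutual distances at least one in a $\mu^2W\times\mu L$ rectangle. By~\eqref{oler}, there are at most $\mu^4\theta WL\le m-\eta WL$ of them. This proves the first claim. For the second,
\[
2\E|q_i'-q_i|^2+2\E|q_j'-q_j|^2\ \ge\ \E|(p_i'-p_j')-(p_i-p_j)|^2\ =\ \E|p_i'-p_j'|^2-|p_i-p_j|^2\ \ge\ 1-\mu^{-2}\ \ge\ \frac\eta2 .\qedhere
\]
\end{proof}

The next proposition shows that the rank of the $k$-row closure has order $1+R$, where
\[
R:=\gamma^{-1-d/2}\,k^{-1/2-1/d}=
\begin{cases}
1/(k\gamma^2)&\text{without order constraints},\\
1/(k\gamma)^{3/2}&\text{with order constraints}.
\end{cases}
\]

\begin{proposition}\label{prop:rows}
Let $Q_0$ be one of the four polytopes above, and let $n\ge2$ and $k\ge1$.
\begin{itemize}
\item[(i)] If $\gamma\le2^{-12}$, then $\rank(\cS_k)=\Omega(1+R)$, with an absolute constant.
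\item[(ii)] For every $\varepsilon>0$ there is $\bar\gamma(\varepsilon)>0$ such that, if $(1+\varepsilon)\theta/n\le\gamma\le\bar\gamma(\varepsilon)$, then $\rank(\cS_k)=O(1+R)$, with a constant depending only on $\varepsilon$.
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Part $(i)$.} Let $\rho=\lfloor\sigma/(32\sqrt\gamma)\rfloor$. Then $\rho\ge1$ and $\rho\ge1/(128\sqrt\gamma)$. Measure lengths in units of $2\sqrt\gamma$. The rows now read $|p_i-p_j|\ge1/2$, and $H\supseteq[-8\rho,8\rho]^d$. By (P1), every state belongs to $Q_0$. Distinct positions in a state are at least $1/2$ apart, so Lemma~\ref{lem:lattice} gives
\[
Z(u)\subseteq\cS_k\big(Z(u+\Delta)\big)\qquad\text{whenever } u+\Delta\le\rho^{d+2}.
\]
By monotonicity, $0\in Z(0)\subseteq\cS_k^t(Q_0)$ whenever $t\Delta\le\rho^{d+2}$. Therefore
\[
\rank(\cS_k)\ge1+\big\lfloor\tfrac13(\rho/\lambda)^{d+2}\big\rfloor=\Omega(1+R).
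\]

\noindent\textbf{Part $(ii)$.} We use the notation of Lemma~\ref{lem:blocks}, and choose $\bar\gamma(\varepsilon)$ so that $L\ge2w/\eta$. Note that $m=O(L^d)$. Fix a block, a set $Q\subseteq Q_0$, and a point $p\in\cS_k(Q)$ with $D(p)\le\mu W$.

First let $E$ consist of one pair from Lemma~\ref{lem:blocks}(ii). This gives a decomposition with $V\ge\eta/4$, so $\rank(\cS_k)=O(L^{d+2})$ by Lemma~\ref{lem:blocks}(i). The claim follows when $k$ is bounded in terms of $\varepsilon$.

For larger $k$, put
\[
J=\big\lceil(m/\sqrt k)^{1/d}\big\rceil,\qquad h=L/J,\qquad s=\lceil m/J^d\rceil .
\]
Since $s\le\sqrt k+1$, we have $\binom s2\le k$. Moreover, $h\ge\frac12\min\{L,\,L(\sqrt k/m)^{1/d}\}\ge w$ once $k$ is large in terms of $\varepsilon$.

Cut $[0,L]^2$ into $J^d$ cells: squares of side $h$ if $d=2$, and horizontal strips of height $h$ if $d=1$. Some cell contains $q_i$ for $s$ indices of the block. Let $E$ be the complete graph on these indices, and let $p'$ be a decomposition of $p$ in $Q$ whose outcomes satisfy the rows in $E$. Enlarge the cell by $\eta h/2$ on all sides, and count how many of the $s$ points $q_i'$ lie in the enlarged cell.
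\begin{itemize}
\item If $d=2$, the count is at most $\omega(\mu h,\mu h)\le\mu^3\theta h^2$, while $s\ge\mu^5\theta h^2$.
\item If $d=1$, the count is at most $\omega(D(p'),\mu h)$. As $\omega$ is affine in its first argument, the expected count is at most $\omega(D(p),\mu h)\le\omega(\mu w,\mu h)\le\mu^3\theta wh$, while $s\ge\mu^5\theta wh$.
\end{itemize}
In both cases the expected number of these points outside the enlarged cell is at least $\eta h^d$. Each of them has moved by at least $\eta h/2$, so $V\ge\eta^3h^{d+2}/4$. Lemma~\ref{lem:blocks}(i) now gives
\[
\rank(\cS_k)=O\big(1+L^{d+2}/h^{d+2}\big)=O(J^{d+2})=O(1+R).\qedhere
\]
\end{proof}

\section{Lifted closures}\label{sec:lift}

\paragraph{The basic approach.}
The multi-row relaxations of~\cite{Kha} treat all rows at once, after giving each row its own right-hand side $\beta_{ij}$. Carrying out this construction over an arbitrary set $Q$ defines the \emph{lifted closure}
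\[
\cM(Q):=\Big\{p:\ (p,\gamma\mathbf 1)\in\conv\big\{(\tilde p,\beta):\ \tilde p\in Q,\ |\tilde p_i-\tilde p_j|^2\ge\beta_{ij}\ \text{ for all } i<j\big\}\Big\}.
\]
Equivalently, $p\in\cM(Q)$ if and only if $p$ has a decomposition $p'$ in $Q$ with
\begin{equation}\label{mean}
\E|p_i'-p_j'|^2\ge\gamma,\qquad1\le i<j\le n .
\end{equation}
Like $\cS_k$, this operator is monotone, keeps all feasible points, and maps a convex set to a convex subset of it.

If $p'$ satisfies~\eqref{mean}, then $(p,\E p'p'^{T})$ satisfies the linearized rows and every convex constraint that is valid for $\{(\tilde p,\tilde p\tilde p^T):\tilde p\in Q\}$. Hence $\cM(Q)$ lies in the projection of every first-level RLT, Boolean quadric or SDP relaxation formed over $Q$. In particular, lower bounds on $\rank(\cM)$ apply to the successive LP and SDP methods of~\cite{KTu} for the rows~\eqref{rows}.

\paragraph{Combining the closures.}
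The operator $\cS_k$ enforces a few rows in every outcome, whereas $\cM$ enforces all rows on average. One round of $\cM\circ\cS_k$ is at least as strong as either. The next proposition determines the ranks of $\cM$ and of this composition.

\begin{proposition}\label{prop:lift}
Let $Q_0$ be one of the four polytopes of Section~\ref{sec:rows}, and let $n\ge2$ and $k\ge1$.
\begin{itemize}
\item[(i)] For every $\gamma>0$, we have $\rank(\cM)>d\sigma^2/(2\gamma)$.
\item[(ii)] If $(1+\varepsilon)\theta/n\le\gamma\le\bar\gamma(\varepsilon)$, then $\rank(\cM)=O(1/\gamma)$ and $\rank(\cM\circ\cS_k)=O(1+\min\{1/\gamma,R\})$, with constants depending only on $\varepsilon$.
\item[(iii)] If $\gamma\to0$ and $n\gamma\to\infty$, then $\rank(\cM)=(1+o(1))\,d\sigma^2/(2\gamma)$.
\item[(iv)] If $\gamma\le2^{-12}$, then $\rank(\cM\circ\cS_k)=\Omega(1+\min\{1/\gamma,R\})$, with an absolute constant.
\end{itemize}
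\end{proposition}

\begin{proof}
\textbf{Part $(i)$.} For $0\le r\le d\sigma^2/4$, let $K_r=\{z\in H:|z|^2\le r\}$. An extreme point of $K_r$ with $|z|^2<r$ would be a vertex of $H$, but the vertices have $|z|^2=d\sigma^2/4$. So all extreme points of $K_r$ have $|z|^2=r$. It follows that every $z\in K_{r-\gamma/2}$ has a decomposition $z'$ in $K_r$ with
\[
\E|z'-z|^2=r-|z|^2\ge\gamma/2 .
\]
Decomposing the $n$ points independently gives~\eqref{mean}. Thus $K_{r-\gamma/2}^n\subseteq\cM(K_r^n)$. By (P1), $\cM^t(Q_0)\supseteq K_0^n\ne\emptyset$ whenever $t\gamma/2\le d\sigma^2/4$.

\medskip\noindent\textbf{Part $(ii)$.} For a decomposition satisfying~\eqref{mean}, every pair from Lemma~\ref{lem:blocks}(ii) contributes to $V$. Hence $V\ge\eta^2WL/8$, and Lemma~\ref{lem:blocks}(i) gives $\rank(\cM)=O(L^2)=O(1/\gamma)$. By monotonicity, $(\cM\circ\cS_k)^t(Q_0)\subseteq\cM^t(Q_0)\cap\cS_k^t(Q_0)$. The second claim therefore follows from Proposition~\ref{prop:rows}.

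\medskip\noindent\textbf{Part $(iii)$.} By Part~$(i)$, only the upper bound is needed. Scale lengths so that $\sigma=1$, which replaces $\gamma$ by $\gamma/\sigma^2$. By (P2), we then have $N\gamma\to\infty$. We use new parameters: fix $\eta\in(0,1/2)$ and put
\[
\delta=\eta\sqrt\gamma,\qquad J=\lceil1/\delta\rceil,\qquad m=\lceil J^d/\eta\rceil .
\]
Eventually $m\le N$. Take $\lfloor N/m\rfloor$ disjoint blocks of $m$ consecutive indices in $[N]$, and consider a block $I$. If $d=2$, put $z_i=p_i-(\frac12,\frac12)$ and $D=0$. If $d=1$, put $z_i=y_i-\frac12$ and $D=x_{\max I}-x_{\min I}$. On $Q_0$ we have $0\le D\le1$ and $|p_i-p_j|^2\le|z_i-z_j|^2+D^2$ for $i,j\in I$. Define
\[
\Phi(p)=\frac1m\sum_{i\in I}|z_i|^2+\frac{D^2-D}2-\frac D\delta\ \le\ \frac d4-\frac D\delta .
\]
Eventually every $p\in Q_0$ has a block with $\Phi(p)\ge-\eta$. This is clear for $d=2$. For $d=1$, some block has $D\le2m/N$, and $m/(N\delta)=O(1/(N\gamma))\to0$.

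Now let $Q\subseteq Q_0$, and let $p\in\cM(Q)$ satisfy $\Phi(p)\ge-\eta$. Then $D(p)\le\delta$. Cut $[-\frac12,\frac12]^d$ into $J^d$ equal cubes, and partition $I$ into at most $J^d\le\eta m$ nonempty groups according to the cube containing $z_i$. For $i,j$ in the same group, $|z_i-z_j|^2+D(p)^2\le2\delta^2$.

Let $p'$ be a decomposition of $p$ in $Q$ satisfying~\eqref{mean}. Put $\xi_i=z_i'-z_i$, and let $\nu$ be the variance of $D(p')$. For $i\ne j$ in the same group,
\[
\gamma\le\E|z_i'-z_j'|^2+\E D(p')^2\le2\delta^2+\nu+\E|\xi_i-\xi_j|^2 .
\]
In a group $G$ of size $s$, we have $\sum_{i<j}|\xi_i-\xi_j|^2\le s\sum_i|\xi_i|^2$, and hence
\[
\sum_{i\in G}\E|\xi_i|^2\ge\frac{s-1}2(\gamma-2\delta^2)-\frac{s\nu}2 .
\]
Summing over the groups gives
\[
\E\Phi(p')-\Phi(p)=\frac1m\sum_{i\in I}\E|\xi_i|^2+\frac\nu2\ \ge\ (1-\eta)(1-2\eta^2)\frac\gamma2 .
\]
Apply Lemma~\ref{lem:potential} to every block, with $U=d/4$ and $\ell=-\eta$. We obtain
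\[
\rank(\cM)\le1+\frac{d/2+2\eta}{(1-\eta)(1-2\eta^2)\gamma}.
\]
Since $\eta$ is arbitrary, the claim follows.

\medskip\noindent\textbf{Part $(iv)$.} Use the same $\rho$ and the same unit of length as in the proof of Proposition~\ref{prop:rows}(i), so that the rows read $|p_i-p_j|^2\ge1/4$. For $4\rho\le c\le5\rho$, define
\[
Z(u,c):=\big\{(z_i+c\,s_ie)_{i\in[n]}:\ z\in Z(u),\ s\in\{-1,1\}^n\big\}.
\]
This set lies in $Q_0$, because $H\supseteq[-8\rho,8\rho]^d$. To survive $\cS_k$ we change only $z$, and to survive $\cM$ we change only $s$ and $c$.

Points with opposite signs are at least $2c-6\rho\ge2$ apart, and points with equal signs differ by $z_i-z_j$. Hence Lemma~\ref{lem:lattice} gives
\[
Z(u,c)\subseteq\cS_k\big(Z(u+\Delta,c)\big)\qquad\text{whenever } u+\Delta\le\rho^{d+2}.
\]
Next, suppose that $c':=(c^2+1/8)^{1/2}\le5\rho$. Choose independent random signs $s_i'$ with $\E s_i'=cs_i/c'$. The points $p_i'=z_i+c's_i'e$ are independent, with means $p_i=z_i+cs_ie$ and with $\E|p_i'-p_i|^2=c'^2-c^2=1/8$. Thus $\E|p_i'-p_j'|^2\ge1/4$ for all $i\ne j$, and
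\[
Z(u,c)\subseteq\cM\big(Z(u,c')\big).
\]
Start from the nonempty set $Z(0,4\rho)$ and alternate these two inclusions. It follows that $(\cM\circ\cS_k)^t(Q_0)\ne\emptyset$ whenever $t\Delta\le\rho^{d+2}$ and $t/8\le9\rho^2$.
\end{proof}

\begin{remark}\label{rem:sdp}
By Part~$(i)$, one round of lifting cannot give a bound below $d\sigma^2/2$, which equals $1$, $1/4$, $1/2$ and $1/8$ for the four polytopes. The first two numbers are the limits of the SDP values computed in~\cite{Kha}. The last two are the limits of the relaxations {\rm(SDPord)} and {\rm(SDPcomb)}, which are treated there only numerically. Indeed, with $Y_{ij}$ standing for $y_iy_j$, both relaxations imply $Y\succeq yy^T$ and
\[
\gamma\le\sigma(x_j-x_i)+Y_{ii}-2Y_{ij}+Y_{jj},\qquad 0\le x_i\le x_j\le1,\qquad Y_{ii}\le\sigma y_i,\qquad Y_{jj}\le\sigma y_j
\]
for $i<j\le N$. Over $s$ consecutive indices,
\[
\sum_{i<j}(Y_{ii}-2Y_{ij}+Y_{jj})\le s\sigma\sum_iy_i-\Big(\sum_iy_i\Big)^2\le\frac{s^2\sigma^2}4 .
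\]
Choose these indices so that their $x$ coordinates span at most $1/\lfloor N/s\rfloor$, and average over their pairs. With $s=\lceil\sqrt n\rceil$, this gives $\gamma\le\sigma^2/2+O(n^{-1/2})$. In particular, for large $n$, {\rm(SDPcomb)} is stronger than the LP relaxation $({\rm MTcomb}^{\rm tri})$ of~\cite{Kha}, whose value tends to $1/6$. The opposite order is observed there for $9\le n\le30$.
\end{remark}

\section{Key takeaways}

Repeated convexification closes the gaps found in~\cite{Kha}, but slowly. By Proposition~\ref{prop:rows} and Remark~\ref{rem:alg}, $t\ge1$ rounds of $k$-row cuts leave a bound of $\Omega(1/\sqrt{kt})$ without order constraints and $\Omega(1/(k\,t^{2/3}))$ with them, however many cuts each round adds. Starting from the box, single-row cuts need $\Theta(n^2)$ rounds to refute a fixed multiple $C\gamma_n$, $C>1$, although the problem has only $2n$ variables. For comparison, the lift-and-project rank of a $0$--$1$ program is at most its number of variables~\cite{BCC,LS}.

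For such targets, the propositions also compare the techniques with one another. Without order constraints, one $k$-row round is worth $\Theta(k)$ single-row rounds for $k\le n^2$, and the lifted closure matches $k=\Theta(n)$. With order constraints, one $k$-row round is worth $\Theta(k^{3/2})$ single-row rounds for $k\le n$, and the lifted closure matches $k=\Theta(n^{1/3})$. The tighter variable bounds affect only the constants.

Our lower bounds hold for any initial polytope with property (P1). They do not cover symmetry-breaking constraints that destroy this property, branching, or methods that keep lifted variables from one round to the next.

\end{document}
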